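\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\def\what{\widehat}
\def\bbC{\mathbb{C}}
\def\bbK{\mathbb{K}}
\def\bbR{\mathbb{R}}
\def\cO{\mathcal{O}}
\def\HH{{\rm H}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\trace}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}

\title{On Compressions of Arbitrary Hermitian Matrix Pencils}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trace minimization principles for a Hermitian pencil $A-tB$ are statements about its compressions $X^{\HH}(A-tB)X$, where $X$ has full column rank. We determine all compressions of every complex Hermitian or real symmetric pencil, with no assumption of definiteness, diagonalizability, or regularity. For two regular pencils, the criterion is a signed version of Cauchy interlacing. For arbitrary pencils, the minimal indices must also satisfy two families of inequalities involving an auxiliary list of integers. Given the canonical forms of the two pencils, the criterion can be tested in polynomial time. In particular, it decides the solvability of $X^{\HH}CX=\what C$ for arbitrary complex square matrices $C$ and $\what C$.
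\end{abstract}

\section{Introduction}
Many eigenvalue computations are organized as the minimization of a trace. The model is Ky Fan's principle \cite{fan}: if $A\in\bbC^{n\times n}$ is Hermitian with eigenvalues $\lambda_1\le\cdots\le\lambda_n$, then
\begin{equation}\label{eq:fan}
\min_{X^{\HH}X=I_k}\trace(X^{\HH}AX)=\sum_{i=1}^k\lambda_i.
\end{equation}
It was carried over to positive semi-definite pencils $A-tB$ with indefinite $B$ in \cite{kove,lilb}. For such pencils, Liang, Wang, Zhang, and Li \cite{lwzl} introduced a positive semi-definite weight $D$, with eigenvalues $\omega_1\ge\cdots\ge\omega_k$, and proved
\begin{equation}\label{eq:lwzl}
\inf_{X^{\HH}BX=I_k}\trace(DX^{\HH}AX)=\sum_{i=1}^k\omega_i\lambda_i^+,
\end{equation}
where $\lambda_1^+\le\lambda_2^+\le\cdots$ are the eigenvalues of positive type. Liang and Li \cite{lili} then allowed any nonsingular Hermitian value of $X^{\HH}BX$. They also located the limit of this approach: apart from degenerate cases, the infimum is $-\infty$ unless the pencil is semi-definite.

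All these problems involve $X$ only through $X^{\HH}AX$ and $X^{\HH}BX$. Behind them lies one question: for which $k\times k$ Hermitian $\what A$ and $\what B$ is there an $X$ of full column rank with
\begin{equation}\label{eq:problem}
X^{\HH}AX=\what A,\qquad X^{\HH}BX=\what B\,?
\end{equation}
We then call $\what A-t\what B$ a {\em compression\/} of $A-tB$. For positive definite $B$ and $\what B$, the answer is Cauchy's interlacing theorem together with its converse by Fan and Pall \cite{fapa}: the eigenvalues $\theta_1\le\cdots\le\theta_k$ of the smaller pencil must satisfy
\begin{equation}\label{eq:cauchy}
\lambda_i\le\theta_i\le\lambda_{i+n-k},
\end{equation}
and nothing else is required. This describes the feasible set of \eqref{eq:fan} completely, for any objective function.

For indefinite pencils, we know of only partial answers. Li and Sze \cite{lisz} settled the complex case $\what A=\what B=0$ in their description of higher rank numerical ranges. Interlacing in Minkowski space is studied in \cite{jrs}, and inertia bounds for real eigenvalues in \cite{nano}. The related equation $X^{\rm T}CX=\what C$ is treated for symmetric $\what C$ in \cite{bcd}. Without any symmetry, \eqref{eq:problem} becomes the matrix subpencil problem, posed as a challenge in \cite{lmzz}. Its regular case is the theorem of Marques de S\'a \cite{sa} and Thompson \cite{thom79}, and singular cases are solved in \cite{casi,fusi,dost19}. Those results do not involve signs, and so they do not contain \eqref{eq:cauchy}.

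This paper answers the question for all Hermitian data, real or complex. Our first main result, Theorem~\ref{thm:reg}, concerns two regular pencils. It says that a signed form of interlacing, checked at one point $t$ at a time, is necessary and sufficient. Our second main result, Theorem~\ref{thm:main}, lets both pencils be singular. There is then a global obstruction as well, and we determine it exactly.

We state the two results in sections~\ref{sec:reg} and \ref{sec:gen}, prove them in sections~\ref{sec:pf-reg} and \ref{sec:pf-gen}, and conclude in section~\ref{sec:concl}.

\textbf{Notation.} The field $\bbK$ is $\bbR$ or $\bbC$, and all constant matrices, including $X$, are over $\bbK$. We write $P(t)=A-tB$ and $\what P(t)=\what A-t\what B$ for Hermitian pencils of sizes $n\ge k$, and
$$h=n-k.$$
A pencil is {\em regular\/} if its determinant is not identically zero, and its {\em normal rank\/} is its rank over $\bbK(t)$. The numbers of positive and negative eigenvalues of a Hermitian matrix are $i_\pm(\cdot)$. For a matrix function, $X^*(t)=X(\bar t)^{\HH}$. Finally, $a_+=\max\{a,0\}$ and $F_i=\diag(I_i,-I_i)$.

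\section{Regular Pencils}\label{sec:reg}
We first recall the invariants of a Hermitian pencil, regular or not.

A {\em point\/} $\mu$ is a real number, a pair $\{\mu,\bar\mu\}$ of nonreal conjugates, or $\infty$. Put $q=q_\mu=t-\mu$ in the first case and $q=(t-\mu)(t-\bar\mu)$ in the second. The point $\infty$ counts as real, and statements about $P$ at $\infty$ refer to $tA-B$ at $0$. Let $\cO_\mu$ be the ring of germs of functions $f$ analytic at $\mu$ and $\bar\mu$, subject to $f^*=f$ if $\bbK=\bbR$. We write $\Phi\cong Y^*\Phi Y$ if $Y$ is invertible over $\cO_\mu$. Pivoting on an element of least order shows that every $\Phi=\Phi^*$ over $\cO_\mu$ has a {\em local form}
\begin{equation}\label{eq:local}
\Phi\cong\diag(\sigma_1q^{m_1},\ldots,\sigma_rq^{m_r})\oplus0,\qquad\sigma_i=\pm1,\quad 0\le m_1\le\cdots\le m_r .
\end{equation}
We call $\sigma_iq^{m_i}$ an {\em entry of order\/} $m_i$. At a real point it has {\em right sign\/} $\sigma_i$ and {\em left sign\/} $(-1)^{m_i}\sigma_i$. At a nonreal point $-q^m\cong q^m$, and signs are ignored. The entries are uniquely determined. We identify $\Phi$ with its local form, write $|\Phi|=r$, and let $\Phi_{\le j}$ be the diagonal matrix of the entries of order at most $j$.

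For an integer $e\ge0$, let $L_e=t[I_e,0]-[0,I_e]$, of size $e\times(e+1)$. For a list $\epsilon=(\epsilon_1\le\cdots\le\epsilon_s)$ of nonnegative integers, put
$$
L_\epsilon=L_{\epsilon_1}\oplus\cdots\oplus L_{\epsilon_s},\qquad
M_\epsilon=\begin{bmatrix}0&L_\epsilon^*\\ L_\epsilon&0\end{bmatrix},\qquad\|\epsilon\|=\sum_i\epsilon_i.
$$
At every point $M_\epsilon\cong F_{\|\epsilon\|}\oplus0_s$. We use the canonical form of Hermitian pencils \cite{laro,thom91} in the following version. {\em Every $P$ is congruent, by a constant matrix, to $R\oplus M_\epsilon$ with $R$ regular. Its congruence class is determined by the minimal indices $\epsilon$ and by the entries of positive order at all points, and every finite choice of such data occurs.} The positive orders are the sizes of the Jordan blocks, and their signs encode the sign characteristic. The normal rank of $P$ is
\begin{equation}\label{eq:rank}
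r=\rho(P)+2\|\epsilon\|,\qquad\text{where }\ \rho(P)=\sum_\mu\deg q_\mu\sum_im_i(\mu)\ \text{ is the size of }R.
\end{equation}

We compare local forms as follows. Write $\Psi\sqsubseteq\Phi$ if the following holds for every $j\ge0$.
\begin{itemize}
\item At a real point: for each sign, $\Psi_{\le j}$ has no more entries with that right sign than $\Phi_{\le j}$ has, and no more with that left sign.
\item At a nonreal point: $|\Psi_{\le j}|\le|\Phi_{\le j}|$. If $\bbK=\bbR$ and equality holds, then also the sums of the orders in $\Psi_{\le j}$ and in $\Phi_{\le j}$ have the same parity.
\end{itemize}
Under {\em meromorphic\/} congruence, nonsingular Hermitian germs are classified by their inertias on the two sides of a real point. At a nonreal point they are classified by their size and, if $\bbK=\bbR$, the parity of the order of the determinant. So $\Psi\sqsubseteq\Phi$ says that each $\Psi_{\le j}$ is a direct summand of $\Phi_{\le j}$ up to meromorphic congruence. This is the analogue of O'Meara's representation criterion for lattices over nondyadic local fields \cite{omea}. The relation is transitive, and common summands may be added or cancelled. We define {\em interlacing\/} by
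$$
\Psi\lhd_h\Phi\quad\Longleftrightarrow\quad\Psi\sqsubseteq\Phi\sqsubseteq\Psi\oplus F_h .
$$
At a real point, this says that each of the four sign counts of $\Phi_{\le j}$ exceeds that of $\Psi_{\le j}$ by an amount between $0$ and $h$.

\begin{theorem}\label{thm:reg}
Suppose that $P$ and $\what P$ are regular. Then $\what P$ is a compression of $P$ if and only if $\what P\lhd_hP$ at every point.
\end{theorem}

For positive definite $B$ and $\what B$, the condition is \eqref{eq:cauchy}. At a nonreal point with $\bbK=\bbC$, it is the S\'a--Thompson condition $m_i\le\what m_i\le m_{i+2h}$. The Jordan structure matters only at common eigenvalues:

\begin{corollary}\label{cor:disjoint}
Suppose that $P$ and $\what P$ are regular and have no common eigenvalue, finite or infinite. Then $\what P$ is a compression of $P$ if and only if
$$
0\le i_+(aA+bB)-i_+(a\what A+b\what B)\le h\quad\text{for all }a,b\in\bbR
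$$
and every nonreal eigenvalue of either pencil has geometric multiplicity at most $h$.
\end{corollary}

The next corollary gives the exact feasible set of \eqref{eq:lwzl} for any regular pencil.

\begin{corollary}\label{cor:ritz}
Suppose that $P$ is regular and $k\le i_+(B)$. For real $t$, let $p(t)$ be the positive index of the form $B$ on the null space of $P(t)$. There is an $X$ with $X^{\HH}BX=I_k$ such that $X^{\HH}AX$ has eigenvalues $\theta_1\le\cdots\le\theta_k$ if and only if, for all real $t$,
\begin{equation}\label{eq:ritz}
\begin{aligned}
\#\{i:\theta_i<t\}&\le i_-(P(t)),&\qquad\#\{i:\theta_i\le t\}&\le i_-(P(t))+p(t),\\
\#\{i:\theta_i>t\}&\le i_+(P(t)),&\qquad\#\{i:\theta_i\ge t\}&\le i_+(P(t))+p(t).
\end{aligned}
\end{equation}
For any Hermitian $D$, the left-hand side of \eqref{eq:lwzl} equals the infimum of $\sum_i\omega_i\theta_i$ over these tuples, and one infimum is attained if and only if the other is.
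\end{corollary}

For example, $P=\left[\begin{smallmatrix}0&-t\\-t&1\end{smallmatrix}\right]$ is the block responsible for the non-diagonalizable case of \cite{lwzl}. Here $i_-(P(0))=p(0)=0$, and for $k=1$ the attainable values are exactly $\theta_1>0$.

The theorem and both corollaries are proved in section~\ref{sec:pf-reg}.

\section{Arbitrary Pencils}\label{sec:gen}
Now let $P$ and $\what P$ be arbitrary, with minimal indices $\epsilon$ and $\what\epsilon$. For a list $\kappa$ of nonnegative integers, let $\beta_\kappa(x)=\#\{i:\kappa_i\le x\}$.

Suppose that the local forms $\Phi$ of $P$ and $\what\Phi$ of $\what P$ satisfy $\what\Phi\lhd_h\Phi$ at every point. At each point and for $0\le i\le h$, we define a local form $\Phi^{(i)}$ greedily. Start with no entries. For $j=0,1,2,\ldots$ in turn, append as many entries of order $j$ as possible while keeping
\begin{equation}\label{eq:greedy}
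\Phi^{(i)}\sqsubseteq\Phi\quad\text{and}\quad\Phi^{(i)}\sqsubseteq\what\Phi\oplus F_i .
\end{equation}
At a real point, $q^j$ and $-q^j$ affect different counts, so the rule is unambiguous. Put $e_{ij}(\mu)=|\Phi^{(i)}_{\le j}|-|\Phi^{(i-1)}_{\le j}|$, which turns out to be $0$, $1$, or $2$. For $1\le i\le h$ define
\begin{equation}\label{eq:costs}
\eta_i=\frac12\sum_\mu\deg q_\mu\sum_{j\ge0}e_{h+1-i,\,j}(\mu),\qquad
\zeta_i=\frac12\sum_\mu\deg q_\mu\sum_{j\ge0}\big(2-e_{ij}(\mu)\big),
\end{equation}
and let $\eta_i=\zeta_i=\infty$ for $i>h$. We will see that both sequences are nondecreasing, with values in $\{0,1,\ldots,\infty\}$. At a point that is an eigenvalue of neither pencil, all entries have order $0$, and the point contributes $0$ or $\infty$.

\begin{theorem}\label{thm:main}
Let $P$ and $\what P$ be any Hermitian pencils over $\bbK$ of sizes $n\ge k$. Then $\what P$ is a compression of $P$ if and only if both of the following hold.
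\begin{enumerate}
\item[\rm(I)] $\what P\lhd_hP$ at every point.
\item[\rm(II)] There is a list $\kappa$ of nonnegative integers, possibly empty, such that $\ell=\beta_\epsilon-\beta_\kappa$ and $\what\ell=\beta_{\what\epsilon}-\beta_\kappa$ are nonnegative and, for all integers $0\le x\le x'$,
\begin{equation}\label{eq:global}
\sum_{j=0}^x\ell(j)\le\sum_{i=1}^{\ell(x')}(x+1-\eta_i)_+,\qquad
\sum_{j=0}^x\what\ell(j)\le\sum_{i=1}^{\what\ell(x')}(x+2-\zeta_i)_+ .
\end{equation}
\end{enumerate}
\end{theorem}

For a given compression, $\kappa$ can be taken to be the minimal indices of the null vectors that the two pencils share. Each further null vector forces a zero of some determinant, and $\eta_i$ and $\zeta_i$ measure the degree that this costs. For regular pencils, (II) is void. In general no exhaustive search for $\kappa$ is needed:

\begin{corollary}\label{cor:alg}
Given the canonical forms of $P$ and $\what P$, together with the coincidences among their eigenvalues and the ordering of the real ones, one can decide in time polynomial in $n$ whether $\what P$ is a compression of $P$.
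\end{corollary}

The rank condition on $X$ is no restriction. Replacing $X$ by $\left[\begin{smallmatrix}X\\ I_k\end{smallmatrix}\right]$ shows that \eqref{eq:problem} has a solution of some rank exactly when $\what P$ is a compression of $P\oplus0_k$. This gives the next corollary at once.

\begin{corollary}
Write complex square matrices $C$ and $\what C$, of any sizes $n$ and $k$, as $C=A+{\rm i}B$ and $\what C=\what A+{\rm i}\what B$ with Hermitian $A,B,\what A,\what B$. Then $X^{\HH}CX=\what C$ is solvable if and only if $P\oplus0_k$ and $\what P$ satisfy {\rm(I)} and {\rm(II)}, with $h=n$.
\end{corollary}

The following example shows that (II) is needed even when $P$ is regular. Let $P$ be the direct sum of four copies of $\left[\begin{smallmatrix}t&1\\1&-t\end{smallmatrix}\right]$, and let $\what P$ be $M_{(1,1)}$ or $M_{(0,2)}$, so that $h=2$. Both choices have the entries of $F_2$ at every point, and (I) holds for both. Only the point $\{\pm{\rm i}\}$ contributes to $\zeta_1$ and $\zeta_2$. There $\Phi^{(i)}$ has four entries of order $0$ and $2i$ entries of order $1$, so $\zeta_1=\zeta_2=2$. The list $\kappa$ must be empty. For $M_{(1,1)}$, the second inequality in \eqref{eq:global} reads $2x\le2x$. For $M_{(0,2)}$ and $x=x'=0$, it reads $1\le0$. Hence $M_{(1,1)}$ is a compression of $P$ and $M_{(0,2)}$ is not.

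\section{Proof of Theorem~\ref{thm:reg}}\label{sec:pf-reg}
Replace $(A,B)$ by $(A\cos\varphi+B\sin\varphi,\,B\cos\varphi-A\sin\varphi)$, and $(\what A,\what B)$ likewise. This preserves compressions and minimal indices. It permutes the points and keeps the orders. At a real point it can at most reverse all signs or exchange left and right, in both pencils alike. So neither theorem is affected. {\em In proving them, we assume that $\infty$ is an eigenvalue of neither pencil.} The data at $\infty$ then repeat those at large real $t$, and we disregard this point.

We prepare with four lemmas, all at a fixed point $\mu$. Call $\Psi$ a {\em section\/} of $\Phi$ if $\Psi=X^*\Phi X$, where $X$ is over $\cO_\mu$ and has full column rank at $\mu$ and $\bar\mu$. Equivalently, $\Psi$ is a principal submatrix of a matrix congruent to $\Phi$. We will often use
\begin{equation}\label{eq:hyp}
\begin{bmatrix}\Psi&I_m\\ I_m&0\end{bmatrix}\cong F_m\quad\text{for every Hermitian $\Psi$ of size $m$ over }\cO_\mu .
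\end{equation}

\begin{lemma}\label{lm:nec}
If $\Psi=X^*\Phi X$ with $X$ over $\cO_\mu$, then $\Psi\sqsubseteq\Phi$. If $\Psi$ is a section of $\Phi$ and their sizes differ by $h$, then $\Psi\lhd_h\Phi$.
\end{lemma}

\begin{proof}
Take both matrices in local form. A submatrix $X_1$ of $X$ satisfies
$$X_1^*\Phi_{\le j}X_1=\Psi_{\le j}+O(q^{j+1})=\Psi_{\le j}(I+qW),$$
with $W$ over $\cO_\mu$ and $\Psi_{\le j}W$ Hermitian. The right-hand side is $S^*\Psi_{\le j}S$ for the binomial series $S=(I+qW)^{1/2}$. Since $\Psi_{\le j}$ is nonsingular, it splits off $\Phi_{\le j}$ under a meromorphic congruence. The second claim follows from the first and
$$
\begin{bmatrix}\Psi&C\\ C^*&G\end{bmatrix}
=Z^*\left(\Psi\oplus\begin{bmatrix}0&I_h\\ I_h&0\end{bmatrix}\right)Z,\qquad
Z=\begin{bmatrix}I&0\\0&I_h\\ C^*&G/2\end{bmatrix}.
$$
\end{proof}

\begin{lemma}\label{lm:one}
If $\Psi$ and $\Phi$ have sizes $n-1$ and $n$ and $\Psi\lhd_1\Phi$, then $\Psi$ is a section of $\Phi$. Both may be singular.
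\end{lemma}

\begin{proof}
We use induction on $n$, the case $n=1$ being trivial. Take both matrices in local form. If they have a diagonal element in common, zero included, cancel it. So assume that they have none.

Let $\phi_1$ be an entry of $\Phi$ of least order $m_1$. Then $\Psi$ has no entry of order at most $m_1$, since $\Psi\sqsubseteq\Phi$ would make it a common one. Let $m_2$ be the least order among all the other entries of $\Phi$ and $\Psi$. There are such entries, because there is no common zero. We distinguish two cases.

{\em Case A: $\Psi$ has an entry $\phi_2$ of order $m_2$.} At a real point, the entries of $\Phi_{\le m_2}$ other than $\phi_1$ equal $-\phi_2$, so $\phi_1$ has the same right and left signs as $\phi_2$. At a nonreal point, $\Phi_{\le m_2}=\phi_1$, so $m_1\equiv m_2\pmod 2$ if $\bbK=\bbR$. In all cases $\phi_2=\pi^*\pi\phi_1$ for some $\pi\in\cO_\mu$. Write $\Phi=\phi_1\oplus\Theta$ and $\Psi=\phi_2\oplus\Theta'$.

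{\em Case B: $\Psi$ has no such entry.} Then $\Phi_{\le m_2}$ has at least two entries and $\Phi_{\le m_2}\sqsubseteq F_1$. Hence $\Phi_{\le m_2}\cong\diag(\phi_1,-\phi_2)$, again with $\phi_2=\pi^*\pi\phi_1$. Write $\Phi=\diag(\phi_1,-\phi_2)\oplus\Theta'$ and $\Psi=\Theta$.

In both cases $\Theta'\lhd_1\Theta$. For $j<m_2$ there is nothing to check. For $j\ge m_2$, cancel $\phi_1$ against $\phi_2$ in Case A, and cancel $\diag(\phi_1,-\phi_2)$ against $F_1$ in Case B. By induction we may take $\Theta=\left[\begin{smallmatrix}f&c^*\\ c&\Theta'\end{smallmatrix}\right]$, and all its elements are divisible by $\phi_2$. Put
$$
w=\phi_2^{-1}\begin{bmatrix}f/2\\ c\end{bmatrix},\qquad x_\pm=\frac{\gamma e_1\pm\gamma^{-1}w}{\sqrt2},
$$
where $e_1$ is the first unit vector and $\gamma>0$ is so large that the first components of $x_\pm$ are invertible. Then $\Theta=(0\oplus\Theta')+\phi_2(x_+x_+^*-x_-x_-^*)$, and therefore
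$$
\Theta+\phi_2x_-x_-^*\cong\phi_2\oplus\Theta',\qquad\Theta-\phi_2x_+x_+^*\cong(-\phi_2)\oplus\Theta'.
$$
Now $\Xi+\phi_2xx^*$ is a section of $\phi_1\oplus\Xi$ for any $\Xi$ and $x$, by $X=\left[\begin{smallmatrix}\pi x^*\\ I\end{smallmatrix}\right]$. Take $\Xi=\Theta$ and $x=x_-$ in Case A, and take $\Xi=\Theta-\phi_2x_+x_+^*$ and $x=x_+$ in Case B.
\end{proof}

The next lemma shows that the forms $\Phi^{(i)}$, although defined separately, fit into one chain that is optimal for all $i$ at once.

\begin{lemma}\label{lm:chain}
Suppose that $\what\Phi\lhd_h\Phi$. Then:
\begin{enumerate}
\item[\rm(a)] $\Phi^{(0)}$ has the entries of $\what\Phi$, $\Phi^{(h)}$ has those of $\Phi$, and $\Phi^{(i-1)}\lhd_1\Phi^{(i)}$ for $1\le i\le h$.
\item[\rm(b)] If $\Psi\sqsubseteq\Phi$ and $\Psi\sqsubseteq\what\Phi\oplus F_i$, then $\sum_{j\le J}|\Psi_{\le j}|\le\sum_{j\le J}|\Phi^{(i)}_{\le j}|$ for every $J$.
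\item[\rm(c)] For every $J$, the sum $\sum_{j\le J}|\Phi^{(i)}_{\le j}|$ is concave in $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
First let \textbf{$\mu$ be real}. Define $\nu_j^\pm(\Psi)$ for $j\ge-1$ by letting each entry $\sigma q^m$ with $m\le j$ contribute $\lceil(j-m+1)/2\rceil$ to $\nu_j^\sigma$ and $\lfloor(j-m+1)/2\rfloor$ to $\nu_j^{-\sigma}$. Checking one entry at a time gives the following.
\begin{itemize}
\item $\nu_J^++\nu_J^-=\sum_{j\le J}|\Psi_{\le j}|$.
\item $\nu_j^\sigma-\nu_{j-1}^{-\sigma}$ counts the entries of $\Psi_{\le j}$ with right sign $\sigma$.
\item $\nu_j^\sigma-\nu_{j-1}^{\sigma}$ counts the entries of $\Psi_{\le j}$ with left sign $(-1)^j\sigma$.
\end{itemize}
The last two are exactly the counts that an entry $\sigma q^j$ increases. Put
$$a_j^\sigma=\nu_j^\sigma(\Phi)-\nu_j^\sigma(\what\Phi),\qquad a_j^\sigma(i)=\nu_j^\sigma(\Phi^{(i)})-\nu_j^\sigma(\what\Phi).$$
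The hypothesis says that $0\le a_j^\sigma-a_{j-1}^\tau\le h$ for all signs $\sigma,\tau$. The greedy rule appends $\sigma q^j$ until one of its two counts reaches its bound, so
\begin{equation}\label{eq:rec}
a_j^\sigma(i)=\min_{\tau=\pm}\Big\{a_{j-1}^\tau(i)+\min\{i,\,a_j^\sigma-a_{j-1}^\tau\}\Big\}.
\end{equation}
For $\Psi$ as in (b), the numbers $\nu_j^\sigma(\Psi)-\nu_j^\sigma(\what\Phi)$ satisfy \eqref{eq:rec} with ``$\le$''. So (b) follows by induction on $j$. So does (c), because sums and minima of concave functions are concave.

For (a), call a function of $i\in\{0,\ldots,h\}$ {\em slow\/} if it starts at $0$ and its increments are $0$ or $1$. We claim that, for every $j$, $a_j^\pm(0)=0$ and $a_j^\pm(h)=a_j^\pm$, and that $a_j^\tau(i)-a_j^{-\tau}(i)$ is slow whenever $a_j^\tau\ge a_j^{-\tau}$. This is trivial for $j=-1$. Assume it for $j-1$, choose such a $\tau$, and put $g(i)=a_{j-1}^\tau(i)-a_{j-1}^{-\tau}(i)$. Since $0\le g(i)\le g(h)=a_{j-1}^\tau-a_{j-1}^{-\tau}$, the recursion becomes
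\begin{equation}\label{eq:rec2}
a_j^\sigma(i)-a_{j-1}^\tau(i)=\min\{i-g(i),\,c^\sigma\},\qquad c^\sigma=a_j^\sigma-a_{j-1}^\tau\in[0,\,h-g(h)].
\end{equation}
This gives the values at $i=0$ and $i=h$. The function $i-g(i)$ is slow, and hence so is $\min\{i-g(i),c^\sigma\}-\min\{i-g(i),c^{-\sigma}\}$ when $c^\sigma\ge c^{-\sigma}$. The claim follows. Moreover, \eqref{eq:rec2} is slow. It remains slow after $g(i)$ is added, because $g(i)$ and $i-g(i)$ never increase together. Thus all four differences $a_j^\sigma(i)-a_{j-1}^{\pm\tau}(i)$ are slow, which means that $\Phi^{(i-1)}\lhd_1\Phi^{(i)}$.

If \textbf{$\mu$ is nonreal and $\bbK=\bbC$}, then $|\Phi^{(i)}_{\le j}|=\min\{|\Phi_{\le j}|,\,|\what\Phi_{\le j}|+2i\}$, and all claims are immediate.

Finally, let \textbf{$\mu$ be nonreal and $\bbK=\bbR$}. We lift each form to a signed one. Give its entries of even order, taken in increasing order, the signs $+,-,+,\ldots$, and do the same for its entries of odd order. Since $\nu_j^+-\nu_j^-$ is the sum of the $\sigma$ over the entries $\sigma q^m$ with $m\le j$ and $m\equiv j\pmod2$, the lifts are the signed forms with $\nu_j^+-\nu_j^-\in\{0,1\}$ for all $j$. Adding $F_i$ preserves this property.

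For two signed forms, let $e=|\Phi_{\le j}|-|\Psi_{\le j}|$. Let $\alpha$ and $\alpha'$ be the corresponding differences of the sums of the $\sigma$ over even and over odd orders. The differences of the four sign counts are $(e\pm\alpha\pm\alpha')/2$, so the signed condition is $e\ge|\alpha|+|\alpha'|$. For lifts, $|\alpha|,|\alpha'|\le1$ and $e\equiv\alpha+\alpha'\pmod 2$. The condition then fails exactly when $e<0$, or $e=0$ and $\alpha'$ is odd. Thus lifting preserves and reflects $\sqsubseteq$. By the claim above, the value of $\nu_j^+-\nu_j^-$ for the signed $\Phi^{(i)}$ lies between its values for $\what\Phi$ and $\Phi$. So the signed greedy forms are lifts, and by maximality they are the lifts of the unsigned greedy forms. The real case now applies.
\end{proof}

\begin{lemma}\label{lm:section}
If $\what\Phi$ and $\Phi$ have sizes $k$ and $n=k+h$ and $\what\Phi\lhd_h\Phi$, then $\what\Phi$ is a section of $\Phi$.
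\end{lemma}

\begin{proof}
Pad $\Phi^{(i)}$ with zeros to size $k+i+n$. By Lemmas~\ref{lm:one} and \ref{lm:chain}(a), $\what\Phi\oplus0_n=X^*(\Phi\oplus0_n)X$ with $X$ of full column rank at $\mu$ and $\bar\mu$. The first $n$ rows of $X$ form a matrix $X_1$ of rank at least $k$ there. For a generic real constant $C$, the matrix $Y=X_1\left[\begin{smallmatrix}I_k\\ C\end{smallmatrix}\right]$ has rank $k$ at $\mu$ and $\bar\mu$, and $Y^*\Phi Y=\what\Phi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
Necessity is Lemma~\ref{lm:nec}. For sufficiency we use induction on $h$. If $h=0$, all local forms agree, and the pencils are congruent. For $h\ge1$, we will border $\what P$ by one row and column to get a pencil $P'$ that has a nonsingular leading coefficient and is a section of $P$ at every point. Lemma~\ref{lm:nec} and induction then finish the proof.

Let $\Sigma$ be a finite set of points containing all eigenvalues of $P$ and $\what P$ and at least one real point. By Lemma~\ref{lm:section}, at each $\mu\in\Sigma$,
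$$
P\cong\begin{bmatrix}\what P&C_\mu\\ C_\mu^*&D_\mu\end{bmatrix},\qquad
G_\mu:=D_\mu-C_\mu^*\what P^{-1}C_\mu=\diag(\pm q_\mu^{d_{\mu1}},\ldots,\pm q_\mu^{d_{\mu h}}),\quad d_{\mu i}\in\mathbb Z .
$$
Here $G_\mu$ has been diagonalized by a congruence in the last $h$ coordinates. For real $t\ne\mu$ near a real $\mu$, the inertia of $G_\mu(t)$ is $\gamma_\pm(t)=i_\pm(P(t))-i_\pm(\what P(t))$. These numbers are constant between consecutive real points $\mu<\mu'$ of $\Sigma$. Working from left to right, we can therefore order the diagonals so that $(G_\mu)_{ii}$ to the right of $\mu$ and $(G_{\mu'})_{ii}$ to the left of $\mu'$ have the same sign. Consequently, for suitable signs, the rational functions
$$
g_i=\pm\prod_{\mu\in\Sigma}q_\mu^{d_{\mu i}},\qquad1\le i\le h,
$$
make $g_i/(G_\mu)_{ii}$ positive at every real $\mu\in\Sigma$. At any real $t\notin\Sigma$, exactly $\gamma_\pm(t)$ of them have sign $\pm$.

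The product of the $g_i$ is a constant multiple of $\det P/\det\what P$, which has degree $h$. So some $g_i$ has degree $1-2a-a'$ with $a\ge0$ and $a'\in\{0,1\}$. If $h=1$, then $a=a'=0$. Choose a nonreal point $\omega\notin\Sigma$ and a number $t_0>0$ to the right of all real points of $\Sigma$, and put
$$
g=g_i\,q_\omega^{\,a}\,(1-t/t_0)^{a'},\qquad\deg g=1 .
$$
If $a'=1$, then $g_i$ has the same sign near $+\infty$ and $-\infty$. As $\gamma_\pm(-\infty)=\gamma_\mp(+\infty)$, both $\gamma_+$ and $\gamma_-$ are then positive to the right of $\Sigma$.

At each $\mu\in\Sigma$, $g/(G_\mu)_{ii}=s^2$ for an invertible $s=s^*\in\cO_\mu$. Scaling the $i$th of the last $h$ coordinates by $s$, we get a section
\begin{equation}\label{eq:locborder}
\begin{bmatrix}\what P&c_\mu\\ c_\mu^*&f_\mu\end{bmatrix}\ \text{ of }P,\qquad f_\mu-c_\mu^*\what P^{-1}c_\mu=g .
\end{equation}
Let $w$ be the sum, over $\mu\in\Sigma$, of the principal parts of $\what P^{-1}c_\mu$ at the point $\mu$. Then $c=\what Pw$ has no poles and is bounded, so $c\in\bbK^k$. Put
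$$
f=g+c^{\HH}\what P^{-1}c,\qquad P'=\begin{bmatrix}\what P&c\\ c^{\HH}&f\end{bmatrix}.
$$
At $\mu\in\Sigma$, the vector $\what P^{-1}(c-c_\mu)$ is analytic, so $P'$ is analytic there and congruent to \eqref{eq:locborder}. Thus $f$ has no finite poles and is a real polynomial of degree $1$. Hence $P'$ is a Hermitian pencil with a nonsingular leading coefficient.

At $\mu\notin\Sigma$, we have $P'\cong\what P\oplus g$ and $P\cong\what P\oplus G$, with $G=\diag(\pm1)$ of size $h$. If $g(\mu)\ne0$, then $g$ is congruent to an entry of $G$, by what we showed about signs. If $g(\mu)=0$, then either $\mu=t_0$ and $G$ is indefinite, or $\mu=\omega$ and $h\ge2$. Either way $F_1$ is a summand of $G$, and \eqref{eq:hyp} applies. So $P'$ is a section of $P$ at every point.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:disjoint}]
The stated conditions are the case $j=0$ of interlacing, at all points including $\infty$. We show that they make $\what\Phi$ a section of $\Phi$. If all entries of $\what\Phi$ have order $0$, it is a summand of $\Phi$. Otherwise all entries of $\Phi$ have order $0$. Write $\what\Phi=\what\Phi_{\le0}\oplus\Psi$ and $\Phi=\what\Phi_{\le0}\oplus G$, with $\Psi$ of size $m$. Then $G$ has size $h+m$ and $G\sqsubseteq F_h$. So $F_m$ is a summand of $G$, and \eqref{eq:hyp} applies.
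\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ritz}]
Let $\what P=\diag(\theta_i-t)$. For nonreal $\mu$, $A-\mu B$ is injective on any subspace on which $B$ is positive definite. Hence $\what\Phi$ is a summand of $\Phi$ at nonreal points, and it is one at $\infty$ because $k\le i_+(B)$.

At a real point $t$, $\Phi$ has $p(t)$ entries $-q$, and $\what\Phi$ has only entries $\pm1$ and $-q$. So \eqref{eq:ritz} says that $\what\Phi\sqsubseteq\Phi$. It also implies $\Phi\sqsubseteq\what\Phi\oplus F_h$. For $j=0$, we have
$$i_+(P(t))\le n-i_-(P(t))-p(t)\le\#\{i:\theta_i>t\}+h,$$
and similarly for $i_-$. For $j\ge1$, we have $\what\Phi_{\le j}=\what\Phi$, and the upper bound on each count follows from the lower bound on the count of the opposite sign. The last assertion holds because the minimum of $\trace(DU^{\HH}\diag(\theta_i)U)$ over unitary (for $\bbK=\bbR$, orthogonal) $U$ is $\sum_i\omega_i\theta_i$ \cite[Theorem~2.1]{lwzl}.
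\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:pf-gen}
We continue to assume that $\infty$ is not an eigenvalue. For two local forms with the same number of entries,
\begin{equation}\label{eq:orders}
\sum_{j\ge0}\big(|\Phi_{\le j}|-|\Psi_{\le j}|\big)=\sum_im_i(\Psi)-\sum_im_i(\Phi).
\end{equation}
If moreover $\Psi\sqsubseteq\Phi$ at a real point, the two forms have the same inertia on each side, so this number is even. With Lemma~\ref{lm:chain}(a), this shows that the finite $\eta_i$ and $\zeta_i$ are nonnegative integers. By Lemma~\ref{lm:chain}(c), both sequences are nondecreasing.

Say that a list $\kappa$ is {\em one step below\/} $\epsilon$ if it has one element fewer and $\beta_\epsilon-\beta_\kappa$ is zero before some $x_0$ and positive from $x_0$ on. The {\em drop\/} of the step is $\|\epsilon\|-\|\kappa\|$. The first two lemmas below involve no symmetry. They are versions of ideas from pencil completion \cite{baza,dost19}; in particular, \eqref{eq:peel} is closely related to the generalized majorization of Dodig and Sto\v si\'c \cite{dost10}. We include proofs.

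\begin{lemma}\label{lm:peel}
Let $\ell=\beta_\epsilon-\beta_\kappa\ge0$ have final value $u$. Let $a_1\le a_2\le\cdots$ lie in $\mathbb Z\cup\{\infty\}$, and suppose that
\begin{equation}\label{eq:peel}
S(x):=\sum_{j=0}^x\ell(j)\le\sum_{i=1}^{\ell(x')}(x+1-a_i)_+\qquad(0\le x\le x').
\end{equation}
If $u=0$, then $\kappa=\epsilon$. Otherwise $a_u<\infty$, and $\kappa$ is reached from $\epsilon$ by $u$ steps with drops $a_1,\ldots,a_{u-1},a_u+y$, for some $y\ge0$.
\end{lemma}

\begin{proof}
Once $\ell$ is positive, it stays positive by \eqref{eq:peel}. Large $x=x'$ give $a_1+\cdots+a_u\le\|\epsilon\|-\|\kappa\|$. This settles $u\le1$.

Let $u\ge2$, and let $x_0$ be the first $x$ with $\ell(x)>0$. Then $a_1\le x_0$ by \eqref{eq:peel}. Since $u\ge2$, there is a first $x_1\ge x_0$ with $S(x_1)\ge x_1+1-a_1$. Define
$$
\ell_1(x)=\begin{cases}\ell(x),&x<x_1,\\ x_1+1-a_1-S(x_1-1),&x=x_1,\\ 1,&x>x_1.\end{cases}
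$$
Then $1\le\ell_1(x_1)\le\ell(x_1)$. The function $\beta_\epsilon-\ell_1$ equals $\beta_\kappa$ before $x_1$, equals $\beta_\epsilon-1$ after $x_1$, and lies between the two at $x_1$. So it is nondecreasing, and it equals $\beta_{\epsilon'}$ for a list $\epsilon'$ one step below $\epsilon$. We have $\sum_{j\le x}\ell_1(j)=x+1-a_1$ for $x\ge x_1$, so the drop is $a_1$.

By induction, it suffices to check \eqref{eq:peel} for $\ell'=\ell-\ell_1\ge0$ and $a_2,a_3,\ldots$. For $x<x_1$ the left-hand side is zero. For $x\ge x_1$,
$$\sum_{j\le x}\ell'(j)\le\sum_{i=2}^{\ell(x')}(x+1-a_i)_+ .$$
This is what we need if $x'>x_1$. If $x=x'=x_1$, the left-hand side is $\ell'(x_1)$, and the terms on the right are nonincreasing nonnegative integers. Either the first $\ell'(x_1)$ of them are all positive, or the later ones vanish. In both cases the first $\ell'(x_1)$ terms suffice.
\end{proof}

\begin{lemma}\label{lm:kron}
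Let $\kappa$ be one step below $\epsilon$ with drop $y$, and let $Z\in\bbK^{d\times d}$ be nonderogatory. Up to strict equivalence, $(tI-Z)\oplus L_\kappa$ is obtained from $L_\epsilon$ by deleting a column if $d=y$, and by adding a row if $d=y+1$.
\end{lemma}

\begin{proof}
Set aside the indices smaller than $x_0$, which are common to both lists. Then $\epsilon$ has $s\ge1$ elements and $\kappa_i\ge\epsilon_{i+1}$ for all $i<s$. The columns of $\Lambda=\bigoplus_i[1,t,\ldots,t^{\epsilon_i}]^{\rm T}$ are a basis of the polynomial null vectors of $L_\epsilon$. Put $p=\det(tI-Z)$ and
$$
\gamma_i=\sum_{j<i}(\kappa_j-\epsilon_j)=\epsilon_i-y-\sum_{j\ge i}(\kappa_j-\epsilon_{j+1})\le\epsilon_i-y .
$$
By this bound there is a row $\phi$ with $\phi\Lambda=p\,[t^{\gamma_1},\ldots,t^{\gamma_s}]$, which is constant if $d=y$ and of degree at most $1$ if $d=y+1$. In the first case, restrict $L_\epsilon$ to the hyperplane $\phi=0$. In the second, append $\phi$ to $L_\epsilon$.

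Since $L_\epsilon$ is surjective over $\bbK[t]$ and $\gamma_1=0$, the new pencil has cokernel $\bbK[t]/(p)$. With $e_i$ the unit vectors, its polynomial null vectors have the basis $\Lambda(t^{\kappa_i-\epsilon_i}e_i-e_{i+1})$, $i<s$. These vectors have degrees $\kappa_i$ and independent leading coefficients. So the Kronecker form of the new pencil contains $(tI-Z)\oplus L_\kappa$, which already accounts for all its rows and columns.
\end{proof}

\begin{lemma}\label{lm:step}
Let $P'=R'\oplus M_\kappa$ and $P''=R''\oplus M_\epsilon$, where $R'$ and $R''$ have nonsingular leading coefficients and $\kappa$ is one step below $\epsilon$ with drop $y$. Let $r'$ and $r''$ be the normal ranks.
\begin{enumerate}
\item[\rm(a)] If $y\ge0$, $r'=r''$, and $P'\lhd_1P''$ at every point, then $P'$ is a compression of $P''$.
\item[\rm(b)] If $y\ge-1$, $r'=r''+2$, and $P''\lhd_1P'$ at every point, then $P''$ is a compression of $P'$.
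\end{enumerate}
\end{lemma}

\begin{proof}
Put $d=y$ in (a) and $d=y+1$ in (b). In both cases, the size $m$ of $R'=A'-tB'$ exceeds that of $R''$ by $2d$, and cancellation gives $R'\lhd_1R''\oplus F_d$ at every point. By Lemma~\ref{lm:one}, $R'$ is a section of $R''\oplus F_d\oplus0_1$. Thus
$$R'=Y_\mu^*(R''\oplus F_d)Y_\mu,$$
where $Y_\mu$ is square and has rank at least $m-1$ at $\mu$ and $\bar\mu$. So $Y_\mu^{-1}\cO_\mu^m/\cO_\mu^m$ is a cyclic $\bbK[t]$-module. The direct sum of these modules over all $\mu$ is cyclic too, and comparing determinants shows that it has dimension $d$.

Represent this module by the rational vectors $w$ that vanish at $\infty$ and make $Y_\mu w$ analytic at every $\mu$. Let the columns of $W$ be a basis. Then $tW=V+WZ$ with $V$ constant and $Z$ nonderogatory. The matrices $R'W$ and $W^*R'W$ have no finite poles, and they tend to $-B'V$ and $0$ at $\infty$. Therefore
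$$
R'W=-B'V,\qquad R'V=-B'V(tI-Z),\qquad V^{\HH}B'V=0,
$$
and $V$ has full column rank. Let $[V,V_2]$ be a basis of the null space of $V^{\HH}B'$, and choose $V_3$ with $V_3^{\HH}B'V=-I$. In the basis $[V,V_2,V_3]$, the pencil $R'$ has the form
\begin{equation}\label{eq:anti}
\begin{bmatrix}0&0&N^*\\0&R_0&\times\\ N&\times&\times\end{bmatrix},\qquad N=tI-Z,
\end{equation}
where $R_0$ has a nonsingular leading coefficient. The columns of $[W,V_2,V_3]$ are a basis of $Y_\mu^{-1}\cO_\mu^m$, and in this basis $R'$ becomes \eqref{eq:anti} with $N$ replaced by $I$. Hence $R_0\oplus F_d\cong R''\oplus F_d$ at every point, and $R_0$ is congruent to $R''$.

It follows that $P'$ is congruent to a pencil \eqref{eq:anti} with $N=(tI-Z)\oplus L_\kappa$. A strict equivalence of $N$ is induced by a congruence of \eqref{eq:anti}. So, by Lemma~\ref{lm:kron}, we reach a pencil \eqref{eq:anti} with $N=L_\epsilon$ by adding a coordinate to the first block in (a), and by deleting a coordinate from the third block in (b).

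It remains to identify this pencil. The matrix $L_\epsilon(t)$ has full row rank for every $t$, and so does its leading coefficient. Hence the pencil has no infinite eigenvalue, and its local forms are those of $R_0\oplus F_{\|\epsilon\|}\oplus0$. Its null vectors are those of $L_\epsilon$, padded with zeros. It is therefore congruent to $P''$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $r$ and $\what r$ be the normal ranks of $P$ and $\what P$.

\textbf{Necessity.} Condition (I) is Lemma~\ref{lm:nec}. For (II), we may assume that
$$P=\begin{bmatrix}\what P&C\\ C^*&\times\end{bmatrix}.$$
Let $\kappa$ be the right minimal indices of $\left[\begin{smallmatrix}\what P\\ C^*\end{smallmatrix}\right]$. Recall from \cite{forn} that the polynomial null vectors of $P$ of degree at most $x$ form a space of dimension $\sum_{j\le x}\beta_\epsilon(j)$ and generate a module of rank $\beta_\epsilon(x)$. The same holds for the other two pencils, so $\ell,\what\ell\ge0$.

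Map each polynomial null vector of $P$ to its last $h$ components. The kernel of this map has minimal indices $\kappa$. The images of the null vectors of degree at most $x'$ thus generate a module of rank at most $\ell(x')$. Let $g_1\le g_2\le\cdots$ be the degrees of a column reduced basis of it. Counting its elements of degree at most $x$ gives
$$\sum_{j\le x}\ell(j)\le\sum_i(x+1-g_i)_+=\max_l\sum_{i\le l}(x+1-g_i).$$
So the first inequality in \eqref{eq:global} follows once we show
\begin{equation}\label{eq:claim}
\eta_1+\cdots+\eta_l\le g_1+\cdots+g_l .
\end{equation}
The first $l$ basis vectors are the last $h$ rows of a polynomial matrix $N$ with $PN=0$. Let $\delta$ be the greatest common divisor of their $l\times l$ minors, so that $\deg\delta\le g_1+\cdots+g_l$. After a unimodular polynomial congruence in the last $h$ coordinates, the last $l$ rows of $N$ have determinant $\delta$. Let $\Psi$ be the leading block of size $n-l$ of the transformed $P$. By Lemma~\ref{lm:nec}, $\Psi\sqsubseteq P$ and $\Psi\sqsubseteq\what P\oplus F_{h-l}$ at every point.

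Let $T$ consist of the first $n-l$ unit vectors followed by $N$. Then $T^*PT=\Psi\oplus0$ and $\det T=\delta$, so $\Psi$ has rank $r$. Define $\rho(\Psi)$ by the sum in \eqref{eq:rank}; it is the degree of the greatest common divisor of the $r\times r$ minors. By Jacobi's identity, $\delta$ times any minor of $T^{-1}$ is a polynomial. The Cauchy--Binet formula then gives $\rho(\Psi)\le\rho(P)+2\deg\delta$. By Lemma~\ref{lm:chain}(b) and \eqref{eq:orders},
$$
2\sum_{i\le l}\eta_i=\sum_\mu\deg q_\mu\sum_j\big(|\Phi_{\le j}|-|\Phi^{(h-l)}_{\le j}|\big)\le\rho(\Psi)-\rho(P)\le2\deg\delta,
$$
which proves \eqref{eq:claim}.

For the second inequality, map each polynomial null vector $\xi$ of $\what P$ to $C^*\xi$. This map has the same kernel as before and raises degrees by at most $1$. So it suffices to prove \eqref{eq:claim} with $\zeta$ in place of $\eta$, where the basis vectors are now the columns of $C^*N$ and $\what PN=0$. After a unimodular congruence, the first $l$ rows $Z$ of $C^*N$ have determinant $\delta$. Let $\Psi$ be the leading block of size $k+l$. Then $\Psi\sqsubseteq P$ and $\Psi\sqsubseteq\what P\oplus F_l$.

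At each point choose $W$ such that $W^*\what PW$ is the nonsingular part $\what\Phi$ of the local form. On the columns of $N$, those of $W$, and the last $l$ unit vectors, $\Psi$ has the Gram matrix
$$
\begin{bmatrix}0&0&Z^*\\0&\what\Phi&\times\\ Z&\times&\times\end{bmatrix},\quad\text{with determinant }\pm\delta^*\delta\det\what\Phi .
$$
So $\Psi$ has rank $\what r+2l$ and $\rho(\Psi)\le\rho(\what P)+2\deg\delta$. As before,
$$
2\sum_{i\le l}\zeta_i=\sum_\mu\deg q_\mu\sum_j\big(|\what\Phi_{\le j}|+2l-|\Phi^{(l)}_{\le j}|\big)\le\rho(\Psi)-\rho(\what P)\le2\deg\delta .
$$

\textbf{Sufficiency.} Let $u$ and $v$ be the final values of $\ell$ and $\what\ell$. Apply Lemma~\ref{lm:peel} with $a_i=\eta_i$ and with $a_i=\zeta_i-1$. It gives two sequences of steps,
\begin{align*}
\epsilon=\epsilon^0,\ldots,\epsilon^u=\kappa&\qquad\text{with drops }\eta_1,\ldots,\eta_{u-1},\ \eta_u+y,\\
\what\epsilon=\what\epsilon^{\,0},\ldots,\what\epsilon^{\,v}=\kappa&\qquad\text{with drops }\zeta_1-1,\ldots,\zeta_{v-1}-1,\ \zeta_v-1+z,
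\end{align*}
where $y,z\ge0$. We set $y=0$ if $u=0$, and $z=0$ if $v=0$. The $\eta_i$ and $\zeta_i$ that occur here are finite. Hence, at every point,
\begin{equation}\label{eq:ranks}
|\Phi^{(h-l)}|=r\quad(0\le l\le u),\qquad|\Phi^{(l)}|=\what r+2l\quad(0\le l\le v).
\end{equation}
Counting minimal indices gives $r-\what r=h-u+v$. So $w:=h-u-v=r-|\Phi^{(v)}|\ge0$.

We now define intermediate pencils by their invariants. For $0\le l\le u$, let $P_l$ have minimal indices $\epsilon^l$ and, at each point, the same entries of positive order as $\Phi^{(h-l)}$. For $0\le l\le v$, let $\what P_l$ have minimal indices $\what\epsilon^{\,l}$ and the same entries of positive order as $\Phi^{(l)}$. In addition, if $y>0$, give $P_u$ an entry $\sigma q^{2y}$ at a real point $\omega$. If $z>0$, give $\what P_v$ an entry $\what\sigma q^{2z}$ at a real point $\what\omega$. These two points are eigenvalues of neither $P$ nor $\what P$; they and the signs are chosen below. We may take $P_0=P$ and $\what P_0=\what P$.

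By \eqref{eq:rank} and \eqref{eq:orders}, $P_l$ has normal rank $r$ and size $n-l$, while $\what P_l$ has normal rank $\what r+2l$ and size $k+l$. Away from its eigenvalues, the signature of a pencil with no infinite eigenvalue is determined by its jumps, because it takes opposite values near $+\infty$ and $-\infty$. The jumps are determined by the entries of odd order. By \eqref{eq:greedy} and \eqref{eq:ranks}, $P_l$ has the same jumps as $P$, and $\what P_l$ has the same jumps as $\what P$. This determines the entries of order $0$. We conclude that $P_l$ and $\what P_l$ have exactly the entries of $\Phi^{(h-l)}$ and $\Phi^{(l)}$, except that each additional entry replaces an entry of order $0$ with the same sign.

By Lemma~\ref{lm:chain}(a), $P_l\lhd_1P_{l-1}$ and $\what P_{l-1}\lhd_1\what P_l$ at every point. The additional entries do not disturb this, since $\sigma q^{2y}\lhd_1\sigma$ and $\diag(-\what\sigma,\what\sigma q^{2z})\sqsubseteq F_1$. By Lemma~\ref{lm:step}, $P_u$ is a compression of $P$, and $\what P$ is a compression of $\what P_v$.

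It remains to show that $\what P_v$ is a compression of $P_u$. Both have minimal indices $\kappa$. If $w=0$, then $\Phi^{(v)}=\Phi^{(h-u)}$ and the normal ranks agree, so $y=z$ by \eqref{eq:rank}. Choosing $\omega=\what\omega$ and $\sigma=\what\sigma$ makes the two pencils congruent.

If $w\ge1$, take $\omega\ne\what\omega$. At each of these points, the entries of $\Phi$ are those of $\what\Phi\oplus F_v\oplus G$, with $G=\diag(\pm1)$ of size $w$. Let $\sigma$ be an entry of $G$ at $\omega$, and let $-\what\sigma$ be an entry of $G$ at $\what\omega$. Then $\what P_v$ is a summand of $P_u$ at $\omega$, and it is a section of $P_u$ at $\what\omega$ by \eqref{eq:hyp}. At all other points, $\Phi^{(v)}\lhd_w\Phi^{(h-u)}$ by Lemma~\ref{lm:chain}(a). So $\what P_v\lhd_wP_u$ everywhere. Cancel $M_\kappa$ and apply Theorem~\ref{thm:reg} to the regular parts.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:alg}]
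For (I) and \eqref{eq:costs}, it suffices to inspect the eigenvalues, one point in each real interval free of them, and one further nonreal point. All orders in $\Phi$ and $\what\Phi$ are at most $n$. If the greedy rule appends nothing at two consecutive orders beyond $n$, it never appends anything again. As it appends at most $n$ entries, it stops after $O(n)$ orders.

Any solution of (II) has $\|\kappa\|\le\|\epsilon\|\le n$, as large $x=x'$ show. So we look for a nondecreasing $b=\beta_\kappa\ge0$ that is constant for $x\ge n$. For such $b$, the left-hand side minus the right-hand side of each inequality in \eqref{eq:global} is nondecreasing for $x\ge n$. Hence only the cases $x\le x'\le n$ and the limit $x=x'\to\infty$ need testing, and we treat all $x'\ge n$ as one position.

Start with the upper bound $b=\min\{\beta_\epsilon,\beta_{\what\epsilon}\}$. Suppose that an inequality fails at $(x,x')$. Lowering $b$ can only increase its left-hand side, so every solution $b'\le b$ has $b'(x')<b(x')$. Lower $b(x')$ by one, and lower earlier values as needed to keep $b$ nondecreasing. The new $b$ is still an upper bound for every solution. After $O(n^2)$ such steps, either $b$ is a solution, or it has a negative value and no solution exists.
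\end{proof}

\section{Conclusion}\label{sec:concl}
The principles \eqref{eq:fan} and \eqref{eq:lwzl} give the infimum of a linear function on a slice of the set
$$\{(X^{\HH}AX,\;X^{\HH}BX)\;:\;X\in\bbK^{n\times k},\ \rank X=k\},$$
for semi-definite pencils. We have determined the set itself, for every complex Hermitian or real symmetric pair $(A,B)$. When both pencils are regular, membership is decided point by point, by a signed interlacing condition that combines those of Cauchy and of S\'a and Thompson. In general, the inequalities \eqref{eq:global} on the minimal indices are the only further obstruction. Given the two canonical forms, the whole criterion can be tested in polynomial time.

\end{document}
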